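# High-dimensional partial linear trend filtering with heavy-tailed covariates: the exact sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biological covariates are often skewed and strongly dependent, and assumptions on their joint distribution are hard to check. Lee, Loftfield, Hong and Weng obtained convergence rates for partial linear trend filtering when each of the $p$ covariates is sub-Gaussian and the sparsity $s$ satisfies $s^2\log p+s\log^2p=o(n)$. We determine how the required sample size depends on the tails of the individual covariates. With only $q$ bounded moments, a reweighted version of their estimator of degree $k$ attains all of their rates once $n\gg s^{q/(q-2)}\log p$, for any $q>2+1/(k+1)$. When $p\ge n$, no estimator succeeds with a smaller order of $n$. Their quadratic sparsity requirement is therefore the one that belongs to four moments. For sub-Gaussian covariates, their unmodified estimator attains its rate for the nonparametric component once $n\gtrsim s\log(es)\log p$, and this order is also necessary for every estimator.

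## 1. Introduction

A metabolomic study may record a thousand compounds on a few hundred participants. Many concentrations are skewed, and a single exposure can raise a whole group of them in a handful of people. Confounders such as age may also act nonlinearly. For data of this kind, Lee, Loftfield, Hong and Weng (2024), hereafter LLHW, studied the model
$$y=x'\beta^0+g_0(z)+\varepsilon,$$
where $\beta^0\in\mathbb R^p$ is $s$-sparse and $g_0^{(k)}$ has bounded variation. They combined the LASSO with trend filtering (Tibshirani, 2014) and proved squared errors of order
$$\frac{s\log p}{n}+n^{-\frac{2k+2}{2k+3}}\quad\text{for }g_0,\qquad \frac{s\log p}{n}\quad\text{for }\beta^0 .$$

Earlier analyses assumed bounded covariates (Müller and van de Geer, 2015) or jointly sub-Gaussian covariates (Yu, Levine and Cheng, 2019). LLHW need only sub-Gaussian marginals, but require $s^2\log p+s\log^2p=o(n)$. They describe the quadratic term as the price of avoiding a joint distributional assumption, and leave weaker scalings open.

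In this paper, we weaken the tail condition and the scaling condition together, still with no joint tail assumption. The orders of the sample sizes are as follows.

| Each $x_j$ | LLHW | Sufficient here | Necessary for any estimator |
|---|---|---|---|
| has $q$ moments (for $g_0$ and $\beta^0$) | not covered | $s^{q/(q-2)}\log p$ | $s^{q/(q-2)}\log(ep/s)$ |
| is sub-Gaussian (for $g_0$) | $s^2\log p+s\log^2p$ | $s\log(es)\log p$ | $s\log(es)\log p$ |

The closest other work concerns restricted eigenvalues in linear models. Under marginal sub-Weibull tails, the guarantee of Kuchibhotla and Chakrabortty (2022) is quadratic in $s$. Oliveira (2016) and Lecué and Mendelson (2017) allow heavy tails with $n\asymp s\log p$, but impose moment equivalence or small-ball conditions on linear combinations of the covariates. For bounded covariates, Rudelson and Zhou (2013) and Brugiapaglia et al. (2021) obtain nearly linear dependence on $s$. Applying their bounds to truncated covariates loses at least a factor $\log^2s$, so it does not identify either threshold above.

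Our main tool is a lower bound for empirical norms under marginal moments, with no extra logarithm. Its proof combines Maurey's sampling argument, as used by Schapire et al. (1998), with a decomposition into level sets, as in Bourgain (2014), Haviv and Regev (2017) and Koltchinskii and Mendelson (2015). For the sub-Gaussian threshold we adapt the golfing scheme of Gross (2011), Candès and Plan (2011) and Kueng and Gross (2014).

Section 2 gives the method and its theory, and Section 3 discusses limitations. The proofs are in the appendices.

### 1.1. Notations

Write $P$ and $P_n$ for population and empirical means, $\|\cdot\|$ and $\|\cdot\|_n$ for the corresponding $L_2$ norms, and $\langle\cdot,\cdot\rangle_n$ for the empirical inner product. The design matrix is $X$, with columns $X_j$. A function of $z$ is identified with its vector of sample values when needed. The sub-Gaussian norm is $\|v\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{v^2/t^2}\le2\}$. Throughout, $p\ge2$, $1\le s\le p$, and
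$$\lambda_0=\sqrt{\frac{\log p}{n}},\qquad \rho=n^{-\frac{k+1}{2k+3}},\qquad r^2=s\lambda_0^2+\rho^2,\qquad \bar s=\frac{r^2}{\lambda_0^2}\ge s .$$

## 2. Trend filtering under marginal tail conditions

### 2.1. Problem setting and the proposed method

We observe $n$ independent copies of $(y,x,z)$, where $z\in[0,1]$ and $\varepsilon$ is independent of $(x,z)$. The support of $\beta^0$ lies in a set $S$ of size $s$.

Let $\mathcal V_k$ be the class of functions
$$f(z)=f_{\rm poly}(z)+\frac1{k!}\int (z-a)_+^k\,d\nu(a).$$
Here $f_{\rm poly}$ is a polynomial of degree at most $k$, $\nu$ is a finite signed measure on $(0,1)$, and $(z-a)_+^0=1\{z>a\}$. Put $J(f)=\mathrm{TV}(f^{(k)})=|\nu|(0,1)$. We assume $g_0\in\mathcal V_k$ and $J(g_0)\le L_g$.

The falling factorial space $\mathcal H_n^k$ is spanned by the polynomials of degree at most $k$ and the functions
$$\varphi_i(z)=\prod_{l=1}^k(z-z_{(i+l)})\,1\{z>z_{(i+k)}\},\qquad 1\le i\le n-k-1,$$
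where $z_{(i)}$ are the order statistics. For $g=g_{\rm poly}+\sum_i\alpha_i\varphi_i$, the trend filtering penalty is $J_n(g)=k!\sum_i|\alpha_i|$.

Given a moment order $q$ and tuning parameters $\lambda,\gamma>0$, define
$$b=\Big(\frac n{\log p}\Big)^{1/q},\qquad t_j^2=\frac1n\sum_{i=1}^nx_{ij}^2\,1\{|x_{ij}|>b\},\qquad w_j=\max\Big\{1,\frac{\sqrt\gamma\,t_j}{\lambda}\Big\}.$$
With $|u|_w=\sum_jw_j|u_j|$, the estimator is
$$(\hat\beta,\hat g)\in\mathop{\rm argmin}_{\beta\in\mathbb R^p,\ g\in\mathcal H_n^k}\ \frac12\|y-X\beta-g\|_n^2+\lambda|\beta|_w+\gamma J_n(g).\tag{2.1}$$

Setting every $w_j=1$ gives the estimator of LLHW. The weights penalize columns with unusually large entries, which can make unweighted $\ell_1$ minimization fail (Lecué and Mendelson, 2017). Truncation is a familiar device for heavy tails (Fan, Wang and Zhu, 2021). Here it enters only the penalty, so no bound on the size of $\beta^0$ is needed.

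The choice of weights comes from the following inequality.

**Proposition 2.1.** *Let $q>2$, $\max_j\mathbb E|x_j|^q\le K_x^q$, $\log p\le n$ and $\eta\in(0,1)$. There is $C=C(q,K_x,\eta)$ such that, with probability at least $1-C/p$, we have $\|X_j\|_n\le C+t_j$ for all $j$, and*
$$(1-\eta)\|x'u\|\le\|Xu\|_n+C\Big(\frac{\log p}n\Big)^{\frac12-\frac1q}\|u\|_1+\sum_jt_j|u_j|\qquad\text{for all }u\in\mathbb R^p .$$

### 2.2. Theoretical properties

We use the following conditions.

**Condition 1.** For some $q>2+1/(k+1)$, $\max_j\mathbb E|x_j|^q\le K_x^q$.

**Condition 1′.** $\max_j\|x_j\|_{\psi_2}\le K_x$.

**Condition 2.** $\mathbb E\varepsilon=0$, $\mathrm{Var}(\varepsilon)=\sigma^2$ and $\|\varepsilon\|_{\psi_2}\le K_\varepsilon\sigma$.

**Condition 3.** The variable $z$ has a density that is at least $\ell_z>0$ on $[0,1]$.

**Condition 4.** With $h(z)=\mathbb E(x\mid z)$ and $\tilde x=x-h(z)$, we have $\lambda_{\min}(\mathbb E\tilde x\tilde x')\ge\Lambda_{\min}>0$ and $\lambda_{\max}(\mathbb Ehh')\le\Lambda_{\max}$.

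**Condition 5.** Each $h_j$ belongs to $\mathcal V_k$, with $J(h_j)\le L_h$.

Conditions 1′ and 2–5 are those of LLHW. Condition 1′ implies Condition 1 for every $q$, with a different $K_x$. Any $q>3$ is allowed for all $k$. We replace their scaling condition by smallness of
$$a_n=\frac{s^{q/(q-2)}\log p}{n}.$$
Constants below may depend on $k,q,L_g$, the constants in the assumed conditions, and the tuning constants. They do not depend on $n,p,s$.

We begin with the nonparametric part.

**Theorem 2.1.** *Assume Conditions 1–4. Take $\lambda=c_1\lambda_0$ and $\gamma=c_2r^2$, with $c_1$ large enough and $c_2\ge c_1^4$. There are $c_0,c_3,c_4,c_5>0$ such that, if $a_n\le c_0$, every solution of (2.1) satisfies*
$$\|\hat g-g_0\|^2+\|\hat g-g_0\|_n^2\le c_3\Big(\frac{s\log p}n+n^{-\frac{2k+2}{2k+3}}\Big)\tag{2.2}$$
*with probability at least $1-c_4(p^{-1}+n^{-c_5}+a_n^{q/2-1})$.*

*Under Condition 1′, the probability improves to $1-c_4(p^{-1}+n^{-1})$, and all weights equal one on the same event.*

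For the linear part we obtain the rate that the LASSO would have if $g_0$ were known and the design were Gaussian.

**Theorem 2.2.** *In the setting of Theorem 2.1, assume also Condition 5. With the same probability,*
$$\|\hat\beta-\beta^0\|_2^2+\|x'(\hat\beta-\beta^0)\|^2+\|X(\hat\beta-\beta^0)\|_n^2\le c_3\frac{s\log p}n .\tag{2.3}$$

Taking $q=4$ under Condition 1′ recovers both theorems of LLHW for their own estimator, without the requirement $s\log^2p=o(n)$. With the weights, four moments suffice in this whole range. Six moments allow $s\ll(n/\log p)^{2/3}$. The dimension $p$ may be exponentially large in either case.

For sub-Gaussian covariates we can go beyond every fixed $q$.

**Theorem 2.3.** *Assume Conditions 1′ and 2–4. Set every $w_j=1$ in (2.1), and choose $\lambda,\gamma$ as in Theorem 2.1. There are $c_0,c_3,c_4>0$ such that, if*
$$s\log(es)\log p\le c_0n,$$
*every solution satisfies (2.2) with probability at least $1-c_4(p^{-1}+n^{-1})$. If Condition 5 also holds, then $\|X(\hat\beta-\beta^0)\|_n^2\le c_3s\log p/n$ on the same event.*

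Below these sample sizes, the errors cannot even be kept bounded.

**Theorem 2.4.** *Let $2\le s\le p$, and fix one of the five losses in (2.2)–(2.3). Consider models with standard normal noise, uniform $z$, constant $g_0$ and $h$, and $\Lambda_{\min}=\Lambda_{\max}=1$. Suppose that either*

1. *$q>2$, the models satisfy $\max_j\mathbb E|x_j|^q\le4^q$, and $n\le c\,s^{q/(q-2)}\log(ep/s)$; or*
2. *the models satisfy $\max_j\|x_j\|_{\psi_2}\le4$, and $n\le c\,s\log(es)\log p$.*

*Here $c>0$ is small, depends only on $q$ in case 1, and is absolute in case 2. Then for every estimator and every $M>0$, there is such a model in which the loss exceeds $M$ with probability at least $1/4$.*

Case 2 matches Theorem 2.3 for all $p\ge s\ge2$. In particular, $s\log p=o(n)$ is not sufficient under the distributional assumptions of LLHW.

Case 1 matches Theorems 2.1 and 2.2 whenever $\log(ep/s)\asymp\log p$. It also matches whenever $p\ge n$. Indeed, either $n\le cs^{q/(q-2)}$ and case 1 applies directly, or $s\lesssim p^{1-2/q}$ and the two logarithms have the same order.

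### 2.3. Computational details

Computing the weights takes $O(np)$ operations. After column $j$ is divided by $w_j$, problem (2.1) becomes the convex program of LLHW, so their block coordinate descent algorithm applies. Dividing the $j$th fitted coefficient by $w_j$ then gives $\hat\beta_j$.

## 3. Discussion

We have identified the sample size at which the guarantees for partial linear trend filtering begin to hold under marginal tail conditions. The obstruction in Theorem 2.4 is a rare subpopulation in which many covariates are large together. Our sharpness claims concern this sample size, and we make no optimality claim for the rate in (2.2) itself.

Some questions remain open. The upper bounds do not cover $2<q\le2+1/(k+1)$ or heavy-tailed noise. Under Condition 1′, we prove the first two bounds in (2.3) when $n\gtrsim s^{1+a}\log p$ for any fixed $a>0$, but not at the threshold $s\log(es)\log p$. Finally, the weights use $q$ and, as in LLHW, the theoretical choice of $\gamma$ uses $s$.

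## Appendix A. Proof of Proposition 2.1

The standard inequalities (R1)–(R4) are stated in Appendix F.

Put $\bar x_j=x_j1\{|x_j|\le b\}$. Note that $b^{-q}=\lambda_0^2$ and $b\lambda_0=(\log p/n)^{1/2-1/q}$. Since $|\bar x_j|^q\le n/\log p$, Bernstein's inequality gives
$$\max_jP_n|\bar x_j|^q\le C\tag{A.1}$$
with probability at least $1-1/p$. Hence $\|X_j\|_n\le C+t_j$.

Fix a small $\alpha>0$. For $l\ge0$, let
$$\theta_l=b(1+\alpha)^{-l},\qquad m_l=\big\lceil(b/\theta_l)^{2q/(q+2)}\big\rceil .$$
Let $\mathcal G_l$ consist of all averages of $m_l$ functions from $\{\pm\bar x_j\}$, with repetition allowed. Then $|\mathcal G_l|\le p^{2m_l}$. Apply (R1) with $t=4m_l\log p$. Outside an event of probability at most $\sum_lp^{-2m_l}\le C/p$,
$$P_n(|G|>\theta_l)\ge(1-\alpha)P(|G|>\theta_l)-Cm_l\lambda_0^2\quad\text{for all }l\text{ and }G\in\mathcal G_l .\tag{A.2}$$

Fix a sample satisfying (A.1) and (A.2). Let $F=\bar x'u$ with $\|u\|_1=1$, so that $|F|\le b$. Draw $m_l$ functions independently, choosing $\mathrm{sign}(u_j)\bar x_j$ with probability $|u_j|$. Their average has mean $F$. Apply the first inequality of (R2) pointwise and integrate against $P+P_n$. This shows that some $G\in\mathcal G_l$ satisfies
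$$(P+P_n)|G-F|^q\le Cm_l^{-q/2}.$$
By Markov's inequality and the definition of $m_l$,
$$(P+P_n)(|G-F|>\alpha\theta_l)\le C\lambda_0^2(b/\theta_l)^qm_l^{-q/2}\le Cm_l\lambda_0^2 .$$
Combining this with (A.2) gives
$$P_n\big(|F|>(1-\alpha)\theta_l\big)\ge(1-\alpha)P\big(|F|>(1+\alpha)\theta_l\big)-Cm_l\lambda_0^2 .$$
Therefore, for $\theta\in(\theta_{l+1},\theta_l]$,
$$P_n\big(|F|>(1-\alpha)\theta\big)\ge(1-\alpha)P\big(|F|>(1+\alpha)^2\theta\big)-Cm_l\lambda_0^2 .$$
Multiply by $2\theta$ and integrate over $(0,b]$:
$$\frac{P_nF^2}{(1-\alpha)^2}\ge\frac{1-\alpha}{(1+\alpha)^4}PF^2-C\lambda_0^2\sum_l\theta_l^2m_l .$$
The last sum is geometric, which is why no logarithm is lost:
$$\sum_l\theta_l^2m_l\le2b^2\sum_l(1+\alpha)^{-4l/(q+2)}\le Cb^2 .$$

For $\alpha$ small in terms of $\eta$, we obtain $(1-\eta)\|F\|\le\|F\|_n+Cb\lambda_0$. Finally,
$$\|F\|_n\le\|Xu\|_n+\sum_jt_j|u_j|,\qquad \|x'u-F\|\le\max_j\|x_j-\bar x_j\|\le K_x^{q/2}b\lambda_0 .$$
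Homogeneity in $u$ completes the proof. ∎

## Appendix B. Proof of Theorem 2.1

From now on, $C$ and $c$ do not depend on $c_1,c_2$, while $D$ may. We first fix $c_1$ large, then $c_2\ge c_1^4$, and then $c_0$ small. Each of our scaling conditions implies $s\log p\le c_0n$. We may therefore assume that $n$ and $b$ are large, that $r$ is small, and that $\gamma\le1$.

### B.1. Roadmap of the proof

The identity $\|x'u+f\|^2=\|\tilde x'u\|^2+\|h'u+f\|^2$ and Condition 4 give
$$\|u\|_2+\|x'u\|+\|f\|\le C\|x'u+f\|\tag{B.1}$$
for every $u$ and every square-integrable $f(z)$.

Let $\xi^0_j=w_j\,\mathrm{sign}(\beta^0_j)$ for $j\in S$, with $\mathrm{sign}(0)=1$, and let $\xi^0_j=0$ otherwise. The property of the design that we need is
$$\frac{|u'\xi^0|}{\sqrt s}+\|f\|\le C\|Xu+f\|_n+\frac{|u_{S^c}|_w}{4\sqrt{\bar s}}+CrJ(f)\quad\text{for all }u\in\mathbb R^p,\ f\in\mathcal V_k.\tag{B.2}$$

Lemmas B.1 and B.2 collect approximation and concentration bounds. Lemma B.3 derives the rate from (B.2). Section B.3 obtains (B.2) from Proposition 2.1.

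### B.2. Important lemmas

Let $\Delta$ be the largest gap among $0,z_{(1)},\dots,z_{(n)},1$, and put $\|f\|_{\rm BV}=|f(0)|+\mathrm{TV}(f)$. The comparison with splines in the next lemma follows Tibshirani (2014).

**Lemma B.1.** *Under Condition 3:*

1. *Every $f\in\mathcal V_k$ satisfies $\|f\|_\infty\le\|f\|_{\rm BV}\le C(\|f\|+J(f))$.*
2. *Every $g\in\mathcal H_n^k$ has a companion $g^\circ\in\mathcal V_k$ with $J(g^\circ)=J_n(g)$ and $\|g-g^\circ\|_\infty\le C\Delta J_n(g)$.*
3. *Every $f\in\mathcal V_k$ has a companion $\bar f\in\mathcal H_n^k$ with $J_n(\bar f)\le J(f)$ and $\|\bar f-f\|_n\le C\Delta J(f)$.*

*Proof.* The integral part of $f$ has BV norm at most $J(f)$. By Condition 3 and equivalence of norms on polynomials, $\|f_{\rm poly}\|_{\rm BV}\le C\|f_{\rm poly}\|\le C(\|f\|+J(f))$. This proves part 1.

For part 2, replace each $\varphi_i$ by $(z-z_{(i+k)})_+^k$. The two functions differ by at most $k^2\Delta$.

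For part 3 with $k=0$, interpolate $f$ at the sample points. For $k\ge1$, move the mass of $\nu$ to the nearest knot, which is within $C\Delta$. Then replace the truncated powers by the $\varphi_i$. Each step changes the function by at most $C\Delta J(f)$. ∎

For a power of two $K$, divide $[0,1]$ into $K$ intervals of equal probability. Let $f_K$ be the conditional mean of $f$ on these intervals.

**Lemma B.2.** *Assume Conditions 2–3 and $\max_j\|x_j\|\le C$, and fix $\eta_0\in(0,1)$. With probability at least $1-C(p^{-1}+n^{-1})$, the following hold for all $j$, $u$ and $f\in\mathcal V_k$.*

1. *$\Delta\le C(\log n)/n$ and $\|\varepsilon\|_n\le C$.*
2. *$\big|\|f\|_n-\|f\|\big|\le\eta_0\|f\|+C\rho J(f)$. Also, $\|f-f_K\|+\|f-f_K\|_n\le3K^{-1/2}\|f\|_{\rm BV}$ for every power of two $K<2\rho^{-2}$.*
3. *$|\langle\varepsilon,f\rangle_n|\le C\rho\|f\|+C\rho^2J(f)$.*
4. *$|\langle\varepsilon,Xu\rangle_n|\le Cr\|Xu\|_n+C\lambda_0\sum_{j\notin S}\|X_j\|_n|u_j|$, and $|\langle\varepsilon,\tilde X_j\rangle_n|\le C\lambda_0\|\tilde X_j\|_n$.*
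5. *$|(P_n-P)(vf)|\le C\lambda_0(1+\|v\|_n)\|f\|_{\rm BV}$ for $v\in\{x_j,\tilde x_j\}$.*

*Proof.* **Part 1.** An interval of length $2\log n/(\ell_zn)$ contains no sample point with probability at most $n^{-2}$. A union bound controls $\Delta$, and Chebyshev's inequality controls $\|\varepsilon\|_n$.

**Part 2.** Let $K_*$ be the power of two in $[\rho^{-2},2\rho^{-2})$. By Chernoff's inequality, all $K_*$ intervals have empirical mass within $(1\pm\eta_0/2)/K_*$, except with probability $2K_*e^{-cn\rho^2}\le C/n$. Coarser dyadic partitions inherit this property.

The oscillations of $f$ over the intervals sum to at most $\mathrm{TV}(f)$, which gives the second claim. Moreover, $\big|\|f_{K_*}\|_n-\|f_{K_*}\|\big|\le\eta_0\|f\|/2$. The first claim follows from Lemma B.1(1) for large $n$.

**Part 3.** Condition on the $z_i$, and apply (R3) with $t=\sqrt n\rho$ to the class $\{\|f\|_n\le\rho,\ \|f\|_\infty\le1,\ J(f)\le1\}$. Except with probability $2e^{-n\rho^2}$, the supremum of $|\langle\varepsilon,f\rangle_n|$ over this class is at most
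$$Cn^{-1/2}\rho^{1-1/(2k+2)}+C\rho^2\le C\rho^2 .$$
Rescaling gives $|\langle\varepsilon,f\rangle_n|\le C\rho\|f\|_n+C\rho^2(\|f\|_\infty+J(f))$ for all $f$. Now use part 2 and Lemma B.1(1).

**Part 4.** Condition on the covariates, and let $\Pi$ project onto the span of $\{X_j:j\in S\}$. Sub-Gaussian tails and a net of the unit sphere of this span give $n\|\Pi\varepsilon\|_n^2\le C(s+\log p)\le Cnr^2$. A union bound gives $|\langle(I-\Pi)\varepsilon,X_j\rangle_n|\le C\lambda_0\|X_j\|_n$ and the bound for $\tilde X_j$. These statements fail with probability at most $C/p$. It remains to write
$$\langle\varepsilon,Xu\rangle_n=\langle\Pi\varepsilon,Xu\rangle_n+\langle(I-\Pi)\varepsilon,Xu_{S^c}\rangle_n .$$

**Part 5.** Since $f(z)=f(0)+\int1\{z>a\}\,df(a)$, it suffices to treat $f=1\{z>a\}$ uniformly over $a\in\mathbb R$. Write $v=v_1+v_2$, where $v_1=v1\{|v|\le1/\lambda_0\}$.

We have $P|v_2|\le C\lambda_0$ and $P(v_2\ne0)\le C\lambda_0^2$. By Chernoff's inequality, $P_n(v_2\neq0)\le C\lambda_0^2$ except with probability $p^{-2}$. Cauchy–Schwarz then gives $P_n|v_2|\le C\lambda_0\|v\|_n$.

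Let $Z=n\sup_a|(P_n-P)(v_11\{z>a\})|$. Symmetrize, sort the sample by $z$, and apply Lévy's maximal inequality to the random signs. Since $\cosh t\le1+t^2$ for $|t|\le1$,
$$\mathbb Ee^{\lambda_0Z/2}\le4\big(\mathbb E\cosh(\lambda_0v_1)\big)^n\le4p^{C}.$$
Thus $Z\le Cn\lambda_0$ except with probability $4p^{-2}$. Take a union bound over $v$. ∎

Define
$$\delta=\hat\beta-\beta^0,\qquad \hat f=\hat g^\circ-g_0,\qquad N=\|X\delta+\hat g-g_0\|_n,\qquad \mathcal J=1+J_n(\hat g).$$

**Lemma B.3.** *Suppose that the conclusions of Lemma B.2 hold, that $\|X_j\|_n\le Cw_j$ for all $j$, and that (B.2) holds. Then*
$$Q^2:=N^2+\lambda|\delta_{S^c}|_w+\gamma\mathcal J\le C\gamma .$$
*Moreover, the right side of (B.2) at $(\delta,\hat f)$ is at most $Dr$, and*
$$\|\hat g-g_0\|+\|\hat g-g_0\|_n+\|X\delta\|_n\le Dr .$$

*Proof.* We have $J(\hat f)\le C\mathcal J$ and $\Delta\le\rho^2$. Compare the objective at $(\hat\beta,\hat g)$ and at $(\beta^0,\bar g_0)$. Using $|\hat\beta|_w-|\beta^0|_w\ge\delta'\xi^0+|\delta_{S^c}|_w$, we get
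$$\tfrac12N^2+\lambda|\delta_{S^c}|_w+\gamma\mathcal J\le\lambda|\delta'\xi^0|+\langle\varepsilon,X\delta+\hat g-\bar g_0\rangle_n+C\gamma .$$
By Lemmas B.1 and B.2,
$$\|\hat g-g_0\|_n\le2\|\hat f\|+C\rho\mathcal J,\qquad \|X\delta\|_n\le N+2\|\hat f\|+C\rho\mathcal J.\tag{B.3}$$
Parts 3 and 4 of Lemma B.2 therefore bound the inner product by
$$Cr(N+\|\hat f\|)+C\lambda_0|\delta_{S^c}|_w+Cr^2\mathcal J .$$
For $c_1$ large, the last two terms can be absorbed on the left. Since $\lambda\sqrt s\le c_1r$,
$$Q^2\le2c_1r\Big(\frac{|\delta'\xi^0|}{\sqrt s}+\|\hat f\|\Big)+CrN+C\gamma .$$
Insert (B.2), using $\|X\delta+\hat f\|_n\le N+C\Delta\mathcal J$ and $c_1r/\sqrt{\bar s}=\lambda$:
$$Q^2\le Cc_1rN+\tfrac12\lambda|\delta_{S^c}|_w+Cc_1r^2\mathcal J+C\gamma\le\tfrac12Q^2+C\gamma .$$
The last step uses $\gamma\ge c_1^4r^2$. The remaining claims follow from (B.2), (B.3) and Lemma B.1(2). ∎

### B.3. Completion of the proof

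**The weights.** Since $q>2+1/(k+1)$,
$$(br)^2=a_n^{1-2/q}+b^2\rho^2\le a_n^{1-2/q}+Cn^{-c}.$$
Thus $br$ is small when $c_0$ is small. By the definition of the weights,
$$t_j\le\frac{\lambda w_j}{\sqrt\gamma}\le\frac{w_j}{c_1\sqrt{\bar s}}.\tag{B.4}$$
In particular, Proposition 2.1 gives $\|X_j\|_n\le Cw_j$.

Let $Y=s^{-1}\sum_{j\in S}x_j^21\{|x_j|>b\}$. Then $\mathbb EY\le C(b\lambda_0)^2$ and $\mathbb EY^{q/2}\le C$. The second inequality of (R2) gives
$$\mathbb E(P_nY)^{q/2}\le C\big((b\lambda_0)^q+n^{1-q/2}\big)\le C(b\lambda_0)^q .$$
Hence $\gamma P_nY\le\lambda^2$, except with probability $D(br)^q\le D(a_n^{q/2-1}+n^{-c})$. On this event,
$$\sum_{j\in S}w_j^2\le2s.\tag{B.5}$$

**The design inequality.** Put $W=\|x'u\|+\|f\|$ and $A=|u|_w/\sqrt{\bar s}$. Apply Proposition 2.1 with $\eta_0$, together with (B.4), Lemma B.2(2, 5) and Lemma B.1(1). Using $a_1^2-a_2^2\le2a_1(a_1-a_2)$, we obtain
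$$\begin{aligned}
\|x'u\|^2-\|Xu\|_n^2&\le2\|x'u\|\big\{\eta_0\|x'u\|+(Cbr+c_1^{-1})A\big\},\\
\|f\|^2-\|f\|_n^2&\le2\|f\|\big\{\eta_0\|f\|+CrJ(f)\big\},\\
|(P_n-P)(f\,x'u)|&\le CrA\big\{\|f\|+J(f)\big\}.
\end{aligned}$$
By (B.1), $cW^2\le\|x'u+f\|^2$. Take $\eta_0=c/4$, expand the square, and use the three bounds. This gives
$$W\le C\Big\{\|Xu+f\|_n+(br+c_1^{-1})A+rJ(f)+\sqrt{A\,rJ(f)}\Big\}.$$
So, for any fixed $\eta>0$, taking $c_1$ large and $c_0$ small yields
$$\|x'u\|+\|f\|\le C\|Xu+f\|_n+\eta\frac{|u|_w}{\sqrt{\bar s}}+\frac C\eta\,rJ(f).\tag{B.6}$$

By (B.5), $|u'\xi^0|\le|u_S|_w\le\sqrt{2s}\|u\|_2$, and by (B.1), $\|u\|_2\le C\|x'u\|$. For $\eta$ small, (B.6) therefore implies (B.2), even with $\|u\|_2+\|x'u\|$ added to its left side. Lemma B.3 now proves (2.2), and also
$$\|\delta\|_2+\|x'\delta\|+\|X\delta\|_n\le Dr.\tag{B.7}$$

**Sub-Gaussian covariates.** Under Condition 1′, put $U_j=x_j^21\{|x_j|>b\}/(2K_x^2)$. For large $b$,
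$$\mathbb Ee^{U_j}\le1+2e^{-b^2/(2K_x^2)}\le1+\lambda_0^2 .$$
Markov's inequality gives $\mathbb P(nP_nU_j>3\log p)\le p^{-2}$. Thus, with probability at least $1-1/p$, every $t_j^2$ is at most $6K_x^2\lambda_0^2$. All weights then equal one, and (B.5) holds automatically. ∎

## Appendix C. Proof of Theorem 2.2

### C.1. Roadmap of the proof

We work on the event of Appendix B. If $s\lambda_0^2\ge\rho^2$, then (B.7) is already the claim. Otherwise we compare $(\hat\beta,\hat g)$ with $(\beta^0,\hat g+\bar h'\delta)$, where each $\bar h_j$ comes from Lemma B.1(3). This is the comparison used by LLHW, following Müller and van de Geer (2015).

### C.2. Completion of the proof

Assume $s\lambda_0^2<\rho^2$. Then
$$r\sqrt s\le r^2/\lambda_0\le Cn^{-1/6}.$$
Lemma B.3, (B.5) and (B.7) give $|\delta|_w\le Dr^2/\lambda_0$. For large $n$ we therefore have
$$|\delta|_w+N+\|\hat f\|\le1,\qquad \gamma+\Delta\le\lambda_0,\qquad \mathcal J\le C .$$
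By Condition 5 and Lemma B.1, $\|h_j\|_{\rm BV}\le C$. Hence $\|\tilde X_j\|_n\le Cw_j$, and the function $\phi=\hat f+h'\delta$ satisfies $\|\phi\|_{\rm BV}\le C$.

Let $\hat\varepsilon=y-X\hat\beta-\hat g$, so that $\|\hat\varepsilon\|_n\le C$. First-order optimality in the direction of the comparison point gives
$$-\langle\hat\varepsilon,X\delta-\bar h'\delta\rangle_n\le\lambda(|\beta^0|_w-|\hat\beta|_w)+\gamma L_h\|\delta\|_1 .$$
In empirical norm, $X\delta-\bar h'\delta$ is within $C\Delta\|\delta\|_1$ of $\tilde X\delta$, and $\hat\varepsilon$ is within $C\Delta$ of $\varepsilon-\phi-\tilde X\delta$. Consequently,
$$\|\tilde X\delta\|_n^2\le\langle\varepsilon-\phi,\tilde X\delta\rangle_n+C\lambda_0|\delta|_w+\lambda(|\delta_S|_w-|\delta_{S^c}|_w).$$

Since $P(\tilde x_j\phi)=0$, Lemma B.2(4, 5) bounds the inner product by $C\lambda_0|\delta|_w$. For $c_1$ large,
$$\|\tilde X\delta\|_n^2+\tfrac\lambda2|\delta|_w\le2\lambda|\delta_S|_w\le3\lambda\sqrt s\|\delta\|_2 .\tag{C.1}$$
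In particular, $\|\delta\|_1\le|\delta|_w\le6\sqrt s\|\delta\|_2$.

Apply (B.6) with $u=\delta$ and $f=-h'\delta$:
$$\|x'\delta\|\le C\|\tilde X\delta\|_n+\big(6\eta+Cr\sqrt s/\eta\big)\|\delta\|_2 .$$
For $\eta$ small and $n$ large, this gives $\|\delta\|_2+\|x'\delta\|\le C\|\tilde X\delta\|_n$. By (C.1), all three of these norms are at most $C\lambda\sqrt s$. Finally, Lemma B.2(2) and Condition 4 give
$$\|X\delta\|_n\le\|\tilde X\delta\|_n+2\|h'\delta\|+C\rho\|\delta\|_1\le C\lambda\sqrt s .\qquad∎$$

## Appendix D. Proof of Theorem 2.3

### D.1. Roadmap of the proof

If $s^2\log p\le n$, then $s^{3/2}\log p\le\sqrt{c_0}\,n$, and Theorems 2.1–2.2 apply with $q=6$. We may therefore assume $s^2\log p>n$. In this case $\rho^2\le s\lambda_0^2$ and $\bar s\le2s$.

Bernstein's inequality gives $\max_j\|X_j\|_n\le C$, except with probability $C/p$. By Lemma B.3, it remains to prove (B.2). Its left side involves only the fixed vector $\xi^0$ and the norm of a function that is nearly low-dimensional. We can therefore control one linear functional at a time.

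### D.2. Important lemma

**Lemma D.1.** *Let $V$ have $n$ independent rows distributed as $v\in\mathbb R^{p'}$, where $\max_j\|v_j\|_{\psi_2}\le K_v$ and $\Gamma=\mathbb Evv'\succeq\Lambda I$ with $\Lambda>0$. Fix $\eta\in(0,1)$, a set $T$ of size $d$, and a unit vector $\xi$ supported on $T$. Put $\kappa=\log(ed)$ and $\tau=n/(\kappa d)$.*

*There are $C,c>0$, depending only on $K_v,\Lambda,\eta$, such that if $\tau\ge C\log(ep')$, then with probability at least $1-e^{-c\tau}$,*
$$|\xi'u|\le C\|Vu\|_n+\eta\|u_{T^c}\|_1/\sqrt d\qquad\text{for all }u .$$

*Proof.* **Step 1: a population vector.** Let $\mu=\eta/(128\sqrt d)$. For a unit vector $\zeta$ supported on $T$, let $m$ minimize
$$\tfrac12m'\Gamma m-\zeta'm+\mu\|m_{T^c}\|_1 .$$
The optimality conditions give
$$(\Gamma m)_T=\zeta,\qquad\|(\Gamma m)_{T^c}\|_\infty\le\mu,\qquad m'\Gamma m+\mu\|m_{T^c}\|_1=\zeta'm\le\|m\|_2 .$$
Hence $\|m\|_2\le1/\Lambda$ and $\|m\|_1\le C\sqrt d$. The variable $A=v'm$ satisfies $\|A\|\le C$ and $\|A\|_{\psi_2}\le C\sqrt d$.

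**Step 2: one batch.** Put $Y=Av$, so that $\mathbb EY=\Gamma m$. The event $\{|v_j|\le C\sqrt\kappa,\ |A|\le C\sqrt{\kappa d}\}$ fails with probability at most $d^{-2}$. Split according to this event, using Cauchy–Schwarz on its complement. For integers $l\ge2$,
$$\mathbb E|Y_j|^l\le C\kappa(C\kappa\sqrt d)^{l-2}+(Cl\sqrt d)^ld^{-1}\le l!\,C^l\kappa(\kappa\sqrt d)^{l-2}.$$
The same bound holds for $\|Y_T\|_2/\sqrt d$ by Jensen's inequality, and for $A^2/\sqrt d=m'Y/\sqrt d$ by Minkowski's inequality.

By (R4), an average of $n'$ copies of $Y_j$, $Y_T/\sqrt d$ or $A^2/\sqrt d$ deviates from its mean by $t\ge\mu$ with probability at most $2\exp\{-cn't/(\kappa\sqrt d)\}$.

Say that a batch of $n'\le n$ observations is *accepted for $\zeta$* if its averages satisfy
$$\|\bar Y_T-\zeta\|_2\le\tfrac14,\qquad \overline{A^2}\le\mathbb EA^2+1,\qquad\|\bar Y_{T^c}\|_\infty\le2\mu n/n' .$$
Use $t=\mu$ for the first two requirements. For the third, use $t=\mu n/n'$ and a union bound. The probability of rejection is at most $6e^{-cn'/(\kappa d)}$.

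Set $\theta=c/(4\kappa d)$. For a large constant $C_*$ and $n'\ge C_*\kappa d$, this probability is at most $e^{-2\theta n'}$, and $e^{-\theta n'}\le1/2$.

**Step 3: iteration.** Extend the sample to an infinite independent sequence. Let $L=\lceil\log_4(2\sqrt d)\rceil$ and $\xi_0=\xi$. At stage $l=0,\dots,L-1$, read consecutive fresh batches of size
$$n_l=\lceil2^{-l-4}n+C_*\kappa d\rceil$$
until one is accepted for $\xi_l/\|\xi_l\|_2$. Let $\bar Y^{(l)}$ be its average, and set
$$\xi_{l+1}=\xi_l-\|\xi_l\|_2\bar Y^{(l)}_T .$$
Stop early if the residual is zero. Then $\|\xi_l\|_2\le4^{-l}$.

The accepted batches use at most $n/8+L(C_*\kappa d+1)\le n/2$ observations. If $R_l$ batches are rejected at stage $l$, then
$$\mathbb E\big(e^{\theta n_lR_l}\mid\text{earlier stages}\big)\le\sum_{i\ge0}e^{-\theta n_li}\le2 .$$
So the procedure uses only the first $n$ observations, except with probability $2^Le^{-\theta n/2}$.

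On that event, Cauchy–Schwarz gives $|u'\bar Y^{(l)}|\le C\sqrt{n/n_l}\,\|Vu\|_n$. Also,
$$\xi'u=\xi_L'u+\sum_l\|\xi_l\|_2\big(u'\bar Y^{(l)}-u_{T^c}'\bar Y^{(l)}_{T^c}\big).$$
Since $n/n_l\le2^{l+4}$, summing gives
$$|\xi'u|\le\Phi(u)+\frac{\|u_T\|_2}{2\sqrt d},\qquad\text{where }\Phi(u)=C\|Vu\|_n+64\mu\|u_{T^c}\|_1.\tag{D.1}$$

**Step 4: removing the residual.** Apply (D.1) also to the $d$ coordinate vectors in $T$. The total failure probability is at most $(d+1)2^Le^{-\theta n/2}\le e^{-c\tau}$, after decreasing $c$. These inequalities give $\|u_T\|_2\le\sqrt d\,\Phi(u)+\|u_T\|_2/2$. Substituting in (D.1) yields $|\xi'u|\le2\Phi(u)$. ∎

### D.3. Completion of the proof

Let $K$ be the largest power of two not exceeding $c'n/(s\log p)$, where $c'\le1$ is a small constant. Then $K\le s$, $K\le\rho^{-2}$ and $K^{-1/2}\le Cr$.

Let $\psi_1,\dots,\psi_K$ be the Walsh functions on the $K$ intervals of equal probability. They take values $\pm1$ and form an orthonormal basis of the step functions on these intervals. By (B.1), the vector $v=(x,\psi_1(z),\dots,\psi_K(z))$ satisfies the assumptions of Lemma D.1.

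Take $T=S\cup\{p+1,\dots,p+K\}$ and $\eta=1/36$. Since $s\le d\le2s$,
$$\tau\ge\frac n{4s\log(es)}\ge\max\Big\{\frac{\log p}{4c_0},\ \frac K{12c'}\Big\}.$$
Apply the lemma to $(\xi^0/\sqrt s,0)$, and to $(0,a)$ for every $a$ in a $1/2$-net of the unit sphere of $\mathbb R^K$. For $c'$ and $c_0$ small, the failure probability is at most $(1+5^K)e^{-c\tau}\le1/p$. Otherwise, for all $u$ and $f$,
$$\frac{|u'\xi^0|}{\sqrt s}+\|f_K\|\le C\|Xu+f_K\|_n+\frac{\|u_{S^c}\|_1}{12\sqrt s}.$$

By Lemmas B.1(1) and B.2(2), replacing $f_K$ by $f$ adds at most $Cr(\|f\|+J(f))$ to the right side. Since $Cr\le1/2$ and $\bar s\le2s$, we obtain (B.2). Lemma B.3 and $r^2\le2s\lambda_0^2$ give both claims. ∎

## Appendix E. Proof of Theorem 2.4

We hide a few directions of the design in rare observations. Related coupon-collector obstructions are discussed by Candès and Plan (2011).

**The design.** Let $d$ be the largest power of two not exceeding $s$, and let $H_1,\dots,H_d\in\{\pm1\}^d$ be the rows of a Hadamard matrix. Form $m=\lfloor p/d\rfloor$ blocks of $d$ coordinates. For parameters $B\ge1$ and $1\le R\le d/2$, put $\pi=1/(dB^2)$.

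Each observation has a type $a\in\{1,\dots,d\}$. Each type $a\le R$ has probability $\pi$, and the other types share the remaining probability equally. Given the type, block $l$ of $\tilde x$ equals $\zeta_lBH_a$ if $a\le R$, and $\zeta_lH_a$ otherwise. The $\zeta_l$ and any leftover coordinates are independent random signs.

The vector $\tilde x$ is centered, and distinct blocks are uncorrelated. Every eigenvalue of its covariance is either $1$ or $d(1-R\pi)/(d-R)\in[1,2]$.

**Reduction to counting.** Let $\Theta$ be a finite set of $d$-sparse vectors. Choose $\mu$ with $\|\mu\|_2\le1$ so that $\theta\mapsto\mu'\theta$ is injective on $\Theta$. Let $z$ be independent of $\tilde x$, and set
$$x=\tilde x+\mu,\qquad\beta^0=t\theta,\qquad g_0\equiv-t\mu'\theta .$$
Then $h\equiv\mu$, Conditions 2–5 hold, and $y=t\tilde x'\theta+\varepsilon$.

Given the covariates, call $\theta_1,\theta_2$ equivalent if $\tilde X\theta_1=\tilde X\theta_2$. Equivalent parameters give the same conditional law of the responses. For distinct equivalent parameters, the distance underlying each of the five losses is at least $t|\mu'(\theta_1-\theta_2)|$, which exceeds $2\sqrt M$ for large $t$.

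An estimate can therefore have loss at most $M$ for only one member of each class. Its success probability, averaged over $\Theta$, is at most
$$\mathbb E(\text{number of classes})/|\Theta| .$$
It suffices to make this ratio at most $3/4$.

**First family.** Take $R=1$. Let $\Theta$ consist of the $2m$ vectors equal to $\pm H_1$ on one block and zero elsewhere. Then $\tilde x_i'\theta=\pm Bd$ for observations of type 1, and $\tilde x_i'\theta=0$ for all others. With $N_1$ observations of type 1, there are at most $2^{N_1}$ classes, and $\mathbb E2^{N_1}\le e^{n\pi}$. The ratio is at most $(2m)^{-1/2}<3/4$ when
$$n\le\tfrac12dB^2\log(2m).\tag{E.1}$$
Note that $\log(2m)\ge\frac13\log(ep/s)$.

For case 1, take $B=d^{1/(q-2)}$. Then $\mathbb E|\tilde x_j|^q\le1+\pi B^q=2$, so $\mathbb E|x_j|^q\le4^q$. Since $dB^2=d^{q/(q-2)}$, (E.1) proves case 1.

For case 2, take $B^2=\log(ed)$. For every $R\le\sqrt d$,
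$$\mathbb Ee^{\tilde x_j^2/2}\le\sqrt e+R\pi\sqrt{ed}\le4 .$$
Thus $\|\tilde x_j\|_{\psi_2}\le2$ and $\|x_j\|_{\psi_2}\le4$. Now (E.1) covers $n\le cs\log(es)\log(ep/s)$, which suffices if $s<16$.

**Second family.** For $s\ge16$, take $R=\lfloor\sqrt d\rfloor\ge4$. Let $\Theta$ consist of the $2^R$ vectors $\sum_{a\le R}\pm H_a$ on the first block. If $U$ of the rare types are unobserved, there are $2^{R-U}$ classes.

When $n\le\frac14dB^2\log R$, we have $\mathbb EU=R(1-\pi)^n\ge\sqrt R\ge2$. The indicators summed in $U$ are negatively correlated, so Chebyshev's inequality gives $\mathbb P(U=0)\le1/\mathbb EU\le1/2$. Hence $\mathbb E2^{-U}\le3/4$.

This covers $n\le cs\log(es)\log s$. Since $\log p\le\log(ep/s)+\log s$, the two families together prove case 2. ∎

## Appendix F. Reference materials for proofs

**(R1) Chernoff's lower tail.** For an event $E$ and $t>0$, $P_nE\ge PE-\sqrt{2t\,PE/n}$ with probability at least $1-e^{-t}$.

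**(R2) Moment inequalities.** Let $\bar Y$ be the average of $m$ independent copies of $Y$. For $q\ge2$, the Marcinkiewicz–Zygmund inequality gives
$$\mathbb E|\bar Y-\mathbb EY|^q\le C_qm^{-q/2}\mathbb E|Y|^q .$$
For $Y\ge0$ and $a\ge1$, Rosenthal (1970) gives
$$\mathbb E\bar Y^a\le C_a\{(\mathbb EY)^a+m^{1-a}\mathbb EY^a\}.$$

**(R3) Entropy and chaining.** For any design points, the class $\{f\in\mathcal V_k:J(f)\le1,\ \|f\|_\infty\le1\}$ has metric entropy $H(u)\le C_ku^{-1/(k+1)}$ in $\|\cdot\|_n$ (Sadhanala and Tibshirani, 2019, Corollary 1). Under Condition 2, a subclass containing zero and of empirical radius at most $\rho$ satisfies
$$\sup_f|\langle\varepsilon,f\rangle_n|\le\frac C{\sqrt n}\Big(\int_0^{2\rho}\sqrt{H(u/2)}\,du+t\rho\Big)$$
with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 8.1.6).

**(R4) Vector Bernstein inequality** (Pinelis and Sakhanenko, 1986). Let $Y$ be a centered random vector with $\mathbb E\|Y\|_2^l\le l!\,vB^{l-2}/2$ for all integers $l\ge2$. The average of $m$ independent copies satisfies
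$$\mathbb P(\|\bar Y\|_2\ge t)\le2\exp\Big\{-\frac{mt^2}{2(v+Bt)}\Big\}.$$
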